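\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\Null}{\mathrm{Null}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\err}{\mathrm{err}}

\title{Statistical Compressive Sensing\\ with One Matrix for All Eigenvalue Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical compressive sensing (SCS) recovers Gaussian signals in $\R^N$ from $O(k)$ measurements, with an error comparable to the best $k$-term approximation error, when the order of the eigenvalues is fixed before the sensing matrix is drawn. Here a single matrix is required to serve \emph{all} diagonal covariances, in every order, the covariance being known to the decoder. For $2\le k<N$, the number of measurements needed to keep the mean square error within twice the best $k$-term error is shown to be $\Theta(k\log N/\log k)$. The lower bound holds for every matrix, and Gaussian and Bernoulli matrices attain it. Hence $O(k)$ measurements suffice exactly when $N$ is polynomial in $k$, although the restricted isometry property requires $\Omega(k\log(N/k))$. For $N=k^{\beta+o(1)}$ with $\beta>1$, Gaussian matrices have a sharp threshold at $(2\beta-1)k$ rows, and no matrix can lower it asymptotically by more than a factor of two. The optimal order of the error is also found for eigenvalues with a power decay. The upper bound extends, with a larger constant, to mixtures of up to $e^{\sqrt k}$ zero-mean Gaussians whose principal components come from a given dictionary of $N$ atoms, sensed with a Gaussian matrix.
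\end{abstract}

\noindent\textbf{Index Terms}--- Compressive sensing, Gaussian mixture models, instance optimality, lower bounds

\section{Introduction}

In compressive sensing (CS), a signal $x\in\R^N$ is encoded as $\Phi x$ with an $M\times N$ matrix $\Phi$, and a decoder $\Delta$ returns an estimate $\Delta(\Phi x)$. The pair is instance optimal of order $k$ if its error is at most a constant times the best $k$-term approximation error. Conventional CS obtains such bounds from the restricted isometry property (RIP), for which $M$ of order $k\log(N/k)$ is sufficient~\cite{BDDW} and necessary~\cite{DIPW,FPRU}. If the bound is to hold in the $l_2$ norm for one matrix and every $x$, then $M$ must be proportional to $N$~\cite{CDD}.

Yu and Sapiro~\cite{YS,YS2} introduced \emph{statistical compressive sensing} (SCS), in which the error is averaged over a Gaussian signal $x\sim\mathcal N(0,S)$, and showed that $O(k)$ measurements are then enough. They work with a diagonal $S$ whose eigenvalues are sorted, and trace the gain to this ordering: their \emph{linear RIP} involves $N/k$ blocks of consecutive columns in place of $\binom Nk$ column sets. The linear RIP gives no guarantee for other orderings. For example, $[I\ I\ \cdots\ I]$ satisfies it perfectly and has repeated columns.

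The present paper determines how far the $O(k)$ bound survives without the ordering. Let $S=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$ have positive entries in any order. Let $\sigma_k^2(S)$ be the sum of its $N-k$ smallest eigenvalues, which is the best $k$-term error used in~\cite{YS}, and let $\MSE(\Phi,S)=\min_\Delta E\|x-\Delta(\Phi x)\|^2$. The object of study is the \emph{uniform instance optimality constant}
\begin{equation}\label{eq:Ck}
C_k(\Phi)=\sup_{S\ \mathrm{diagonal}}\frac{\MSE(\Phi,S)}{\sigma_k^2(S)} .
\end{equation}
The decoder may depend on $S$, while the matrix may not. This is the situation of a sensor that is built once and then used with many signal models, such as the components of Gaussian mixture models (GMM), each of which ranks the coordinates in its own way.

Earlier $O(k)$ bounds fix the model first. For each $S$, the analysis of the randomized range finder~\cite{HMT} gives $E_\Phi\MSE(\Phi,S)\le(1+\frac{k}{M-k-1})\sigma_k^2(S)$ for Gaussian $\Phi$ with $M\ge k+2$. The set query sketch of Price~\cite{Price} has $O(k)$ rows and succeeds with high probability for each signal and support. Renna et al.~\cite{Renna} count the measurements needed for a vanishing error on a given low-rank GMM. To our knowledge, the best available bound for~\eqref{eq:Ck} is the $M=O(k\log(eN/k))$ that follows from the RIP. The answer turns out to lie between the two.

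Section~\ref{sec:dec} expresses $C_k(\Phi)$ through linear decoders. Section~\ref{sec:bounds} proves the main result: the smallest $M$ for which $C_k(\Phi)\le2$ is possible is
\[
\Theta\Big(\frac{k\log N}{\log k}\Big).
\]
With this many rows, some $k$-column submatrices of a random matrix can be badly conditioned. However, each has only $O(\log k)$ bad singular values, and the mean square error depends on a trace, in which these are negligible. Section~\ref{sec:threshold} locates the threshold for Gaussian matrices when $N=k^{\beta+o(1)}$ and $M/k\to\mu$, with $\beta,\mu>1$. For $\mu>2\beta-1$, the constant $C_k(\Phi)$ tends to $\mu/(\mu-1)$, a value that sorted covariances already force. For $\mu<2\beta-1$, it grows as an explicit power of $k$. Section~\ref{sec:power} treats the power decay $m^{-\alpha}$ simulated in~\cite{YS}, for $\alpha>1$. There $O(k)$ measurements serve all orderings if and only if $\log N=O(k^{1/\alpha})$. Section~\ref{sec:gmm} extends the upper bound to zero-mean GMM with a piecewise linear decoder.

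Throughout, $2\le k<N$, logarithms are natural, and $\|\cdot\|$ is the Euclidean or the operator norm. Gaussian and Bernoulli matrices have independent $\mathcal N(0,1/M)$ and uniform $\pm1/\sqrt M$ entries, respectively. The canonical basis is $e_1,\dots,e_N$, and $\Phi_T$ consists of the columns indexed by $T$. The letter $c$ denotes positive absolute constants that may change from line to line.

\section{Optimal Decoders for Uniform SCS}\label{sec:dec}

For Gaussian signals the optimal decoder is the Wiener filter~\cite[Theorem 1]{YS}, which is linear. Therefore
\begin{equation}\label{eq:mse}
\MSE(\Phi,S)=\min_{D\in\R^{N\times M}}\sum_{j}\lambda_j\|e_j-D\Phi e_j\|^2=\Tr Q,\qquad Q=S^{1/2}PS^{1/2},
\end{equation}
where $P$ is the orthogonal projector onto $\Null(\Phi S^{1/2})$. Convex duality removes $S$ from~\eqref{eq:Ck}.

\begin{theorem}\label{th:dual}
Let $\mathcal D_K$ be the set of matrices $D$ such that $D\Phi e_i=e_i$ for all $i\in K$. Then, with $\min\emptyset=\infty$,
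\[
C_k(\Phi)=\max_{|K|=k}\ \min_{D\in\mathcal D_K}\ \max_j\|e_j-D\Phi e_j\|^2 .
\]
\end{theorem}

\begin{proof}
The inequality $\le$ follows from~\eqref{eq:mse}, with $K$ indexing the $k$ largest eigenvalues.

Conversely, suppose that $C=C_k(\Phi)<\infty$, and fix $K$. Let $w$ be a positive probability vector on $K^c$. Set $\lambda_j=w_j$ on $K^c$ and $\lambda_j=1/\epsilon$ on $K$, so that $\sigma_k^2(S)\le1$. By~\eqref{eq:mse}, some matrix $F_\epsilon$ in the closed affine space $\{I-D\Phi\}$ satisfies
\[
\epsilon^{-1}\sum_{j\in K}\|F_\epsilon e_j\|^2+\sum_{j\notin K}w_j\|F_\epsilon e_j\|^2\le C .
\]
These matrices stay bounded as $\epsilon\to0$. A limit point shows that $\mathcal D_K\ne\emptyset$ and
\[
g(w):=\inf_{D\in\mathcal D_K}\sum_{j\notin K}w_j\|e_j-D\Phi e_j\|^2\le C .
\]
Since $g$ is monotone and homogeneous, $g\le C$ on the closed simplex as well. The sum is linear in $w$ and convex in $D$, so the minimax theorem gives $\inf_{D\in\mathcal D_K}\max_j\|e_j-D\Phi e_j\|^2\le C$. The infimum is attained because the objective is coercive in $I-D\Phi$.
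\end{proof}

Taking $v_j=D\Phi e_j$ gives a null space property, on which the lower bounds rest.

\begin{corollary}\label{cor:null}
Suppose that $C_k(\Phi)\le C$, and let $R=1+\sqrt C$. Then $M\ge k$. For each $|K|\le k$ there are vectors $v_1,\dots,v_N$ of norm at most $R$ such that $z=\sum_jw_jv_j$ whenever $z$ is supported in $K$ and $\Phi w=\Phi z$. In particular, $\|z\|\le R\|w\|_1$ for such $z$ and $w$.
\end{corollary}

\section{Performance Bounds of Uniform SCS}\label{sec:bounds}

This section shows that $k\log N/\log k$ measurements are necessary and sufficient, up to a constant.

\subsection{From Instance Optimality to the Number of Measurements}

The lower bound adapts the packing argument of~\cite{DIPW,FPRU}. To obtain the constant in (b), many points are packed on each support, using a volume estimate for polytopes of the type in~\cite{CP}.

\begin{theorem}\label{th:lower}
Let $\Phi$ be any $M\times N$ matrix with $C_k(\Phi)\le C$, where $C\ge1$.
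\begin{enumerate}
\item[(a)] $M\ge c\,k\log N/\log(Ck)$.
\item[(b)] If $k\to\infty$, $N=k^{\beta+o(1)}$ with $\beta>1$, and $C=k^{o(1)}$, then $M\ge(\beta-\frac12-o(1))k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Equip the range of $\Phi$ with the norm $\|y\|_*=\min\{\|w\|_1:\Phi w=y\}$. Let $s=\lfloor k/2\rfloor$, $q=\lfloor N/s\rfloor$, $0<\delta<1$ and $\rho=\sqrt{\delta s}/R$. Take $s$ disjoint groups of $q$ indices, and consider the sets with one index in each group. At most $2^sq^{\delta s}$ of them differ from a given one in at most $\delta s$ groups. A greedy choice thus yields at least $2^{-s}q^{(1-\delta)s}$ sets $T$, any two differing in more than $\delta s$ groups.

For each such $T$, let $Z_T$ be the cube of vectors supported on $T$ with entries in $[1,2]$. If $z,z'$ lie in different cubes, then $z-z'$ is $k$-sparse and $\|z-z'\|>\sqrt{\delta s}$. Corollary~\ref{cor:null} gives $\|\Phi(z-z')\|_*>\rho$.

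By the same corollary, $B_T=\{z\in\R^T:\|\Phi z\|_*\le1\}$ lies in the convex hull of $2N$ vectors of $\R^T$ of norm at most $R$. Its mean width is then at most $cR\sqrt{(\log N)/s}$, and Urysohn's inequality gives $\mathrm{vol}(B_T)^{1/s}\le cR\sqrt{\log N}/s$. Choose a maximal subset of $Z_T$ whose images are more than $\rho$ apart. The translates of $\rho B_T$ by its points cover $Z_T$, so it has at least $\max\{1,(cs/\log N)^{s/2}\}$ points.

The images of all the chosen points are $\rho$-separated and lie in a ball of radius $2s$, in a normed space of dimension at most $M$. Their number is at most $(1+4s/\rho)^M$, whence
\begin{equation}\label{eq:pack}
M\log\big(1+4R\sqrt{s/\delta}\big)\ge s\Big[(1-\delta)\log q-\log2+\tfrac12\max\Big\{0,\log\frac{cs}{\log N}\Big\}\Big].
\end{equation}
In case (b), this reads $M\ge[(1-\delta)(\beta-1)+\frac12-o(1)]k$, and $\delta$ is arbitrary. For (a), take $\delta=1/2$. If $N\ge16k^2$, then $q\ge N/k\ge4\sqrt N$, and the bracket in~\eqref{eq:pack} is at least $\frac14\log N$. If $N<16k^2$, the bound $M\ge k$ is enough.
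\end{proof}

\subsection{From Trace RIP to Instance Optimality}

In view of Section~\ref{sec:gmm}, the upper bound is developed for an arbitrary \emph{dictionary} of unit vectors (atoms) $a_1,\dots,a_N\in\R^n$, with $\Phi$ of size $M\times n$. Statements about $C_k(\Phi)$ refer to the canonical basis, $n=N$ and $a_j=e_j$.

For a nonempty index set $T$, let $V_T=\mathrm{span}\{a_j:j\in T\}$, let the columns of $U_T$ be an orthonormal basis of $V_T$, and put $G_T=U_T^\top\Phi^\top\Phi U_T$. When $G_T$ is invertible, define
\[
D_T=U_T(\Phi U_T)^+,\qquad \tau(T)=\Tr G_T^{-1},\qquad \err(T)=\max_j\|a_j-D_T\Phi a_j\|^2 .
\]
Here $D_T$ is the least squares decoder onto $V_T$, and $\err(T)$ is its largest error on an atom.

\begin{definition}
The matrix $\Phi$ has the \emph{trace RIP} of order $k$ if $\|\Phi a_j\|^2\le9/8$ for all $j$ and, for all $|T|\le5k$, the eigenvalues of $G_T$ lie in $[k^{-1/4},k^{1/4}]$ and
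\[
\tau(T)\le\tfrac87|T|+\tfrac18k .
\]
\end{definition}

The trace RIP does not directly bound $\err(K)$ for a prescribed $K$, since the image of an atom outside $K$ may be aligned with a badly conditioned direction. The remedy is to enlarge $K$. The trace serves as a potential, as it does in column subset selection~\cite{AB}.

\begin{lemma}\label{lem:inc}
If $a_j\notin V_T$ and $\Phi$ is injective on $V_{T\cup\{j\}}$, then
\[
\tau(T\cup\{j\})-\tau(T)=\frac{\|a_j-D_T\Phi a_j\|^2}{\dist(\Phi a_j,\Phi V_T)^2}.
\]
\end{lemma}

\begin{proof}
If $(b_i)$ is a basis of $V_T$ such that $(\Phi b_i)$ is orthonormal, then $\tau(T)=\sum_i\|b_i\|^2$. For $b=a_j-D_T\Phi a_j$, the vector $\Phi b$ is orthogonal to $\Phi V_T$ and has norm $\dist(\Phi a_j,\Phi V_T)$. Appending $b/\|\Phi b\|$ gives such a basis of $V_{T\cup\{j\}}$.
\end{proof}

The \emph{greedy sequence} of $K$ starts at $T_0=K$, and forms $T_{i+1}$ by adding to $T_i$ an index that attains $\err(T_i)$.

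\begin{theorem}\label{th:trace}
Let $\Phi$ have the trace RIP of order $k$. Every nonempty $K$ with $|K|\le4k$ is contained in a set $T$ with $|T|\le5k$ and $\err(T)\le7$. For the canonical basis, $C_k(\Phi)\le2$.
\end{theorem}

\begin{proof}
Run $k$ greedy steps. If some $\err(T_i)$ vanishes, that set will do. Otherwise each step increases $\tau$ by at least $\frac89\err(T_i)$, by Lemma~\ref{lem:inc}. Therefore
\[
\min_{i<k}\err(T_i)\le\frac9{8k}\big(\tau(T_k)-\tau(K)\big)\le\frac98\Big(\frac{40}7+\frac18\Big)<7 .
\]
For the canonical basis and $|K|=k$, we have $|T_k|=2k$ and $\tau(K)\ge k^2/\Tr G_K\ge8k/9$. The bound improves to $\frac98(\frac{16}7+\frac18)-1<2$. Since $D_{T_i}\in\mathcal D_K$, Theorem~\ref{th:dual} applies.
\end{proof}

\subsection{From Random Matrices to Trace RIP}

Let $\|\cdot\|_{(r)}$ be the Ky Fan norm, the sum of the $r$ largest singular values (of all of them, if there are fewer). The next Lemma shows that allowing $r-1$ exceptional eigenvalues divides the logarithmic cost of the RIP by $r$. The case $r=1$ is the conventional RIP.

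\begin{lemma}\label{lem:out}
There is an absolute constant $0<c_0\le1/2$ with the following property. Let $\Phi$ be Gaussian or Bernoulli, and let $m,r\ge1$ be integers with $m\le c_0M$ and $m\log N\le c_0rM$. With probability at least $1-e^{-c_0rM}$,
\[
\|G_T-I\|_{(r)}\le r/8\qquad\text{for all }|T|\le m .
\]
On this event, at most $r-1$ eigenvalues of $G_T$ lie outside $[\frac78,\frac98]$, $\|G_T\|\le1+\frac r8$, and $\|G_T\|_{(r)}\le\frac{9r}8$.
\end{lemma}

\begin{proof}
Fix $T$ and let $d=\dim V_T$. The norm $\|G_T-I\|_{(r)}$ is the supremum of the bilinear form $\Tr X^\top(G_T-I)Y$ over $d\times r$ matrices with $\|X\|,\|Y\|\le1$. This ball has a $\frac14$-net in operator norm with at most $9^{mr}$ points, and the supremum is at most twice the maximum over pairs in the net.

For a fixed pair, the form equals $\xi^\top B\xi-\Tr B$, where $\xi$ lists the entries of $\sqrt M\Phi$ and $B=M^{-1}I_M\otimes U_TYX^\top U_T^\top$. Here $\|B\|\le1/M$ and $\|B\|_F^2\le r/M$. The Hanson--Wright inequality~\cite{RV},
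\[
\Pr(|\xi^\top B\xi-\Tr B|>u)\le2\exp\big(-c\min\{u^2/\|B\|_F^2,\ u/\|B\|\}\big),
\]
gives a bound $2e^{-c_1rM}$ at $u=r/16$, with an absolute $0<c_1\le1$. There are at most $N^m$ sets $T$. The failure probability is thus at most $2N^m81^{mr}e^{-c_1rM}\le e^{(7c_0-c_1)rM}$, and $c_0=c_1/8$ works.
\end{proof}

The exceptional eigenvalues must still be kept away from zero. For an $M\times m$ Gaussian matrix with $2\le m\le M$, the smallest singular value obeys~\cite[Proposition A.3]{HMT}
\begin{equation}\label{eq:smin}
\Pr(s_{\min}\le t)\le\Big(\frac{eMt}{M-m+1}\Big)^{M-m+1},\qquad t>0 .
\end{equation}
The same bound holds with fewer than $m$ columns, as deleting columns does not decrease $s_{\min}$. For Bernoulli matrices, nearly sparse vectors and spread vectors are treated separately, following~\cite{LPRT}.

\begin{theorem}\label{th:random}
There is an absolute constant $A$ such that the following holds for $M\ge Ak\log N/\log k$. With probability at least $1-3e^{-c_0M}$, a Gaussian matrix has the trace RIP of order $k$ for any given dictionary of $N$ atoms. The same is true of a Bernoulli matrix for the canonical basis.
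\end{theorem}

\begin{proof}
Fix a large absolute constant $k_0$, and then a large $A\ge400$. Put $\ell=\log k$, $r=\lceil5\ell/(c_0A)\rceil$ and $s=\lceil k/\ell\rceil$. Since $M\ge Ak$ and $k\log N\le M\ell/A$, Lemma~\ref{lem:out} applies with parameters $(5k,r)$ and with $(s,1)$. Assume that both events hold. The second gives $\|\Phi a_j\|^2\le9/8$. If $k<k_0$, then $r=1$, and the trace RIP follows from $[\frac78,\frac98]\subset[2^{-1/4},2^{1/4}]$.

Let $k\ge k_0$. Then $r\le\ell$ and $\|G_T\|\le\ell\le k^{1/4}$ for $|T|\le5k$. It suffices to show that, outside a further event of probability $e^{-M}$,
\begin{equation}\label{eq:goal}
\|\Phi z\|>t:=k^{-1/8}\qquad\text{for all unit }z\in V_T,\ |T|\le5k .
\end{equation}
Indeed, this gives $\tau(T)\le\frac87|T|+\ell k^{1/4}\le\frac87|T|+\frac k8$. The number of sets is at most $N^{5k}\le k^{M/80}$. For Gaussian matrices, \eqref{eq:smin} bounds the probability that~\eqref{eq:goal} fails by $k^{M/80}(2et)^{M/2}\le e^{-M}$.

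For Bernoulli matrices, let $z'$ be $z$ with its $s$ largest entries in magnitude set to zero, so that $\|z'\|_\infty\le s^{-1/2}$. If $\|z'\|<1/(4\sqrt\ell)$, the two events give
\[
\|\Phi z\|\ge\sqrt{7/8}\,(1-\|z'\|)-\sqrt\ell\,\|z'\|\ge0.4>t .
\]
The set of remaining unit vectors in $V_T$ contains a net of mesh $t/\sqrt\ell$ with at most $(3\sqrt\ell/t)^{5k}\le N^{5k}$ points. If~\eqref{eq:goal} fails, some net point $w$ has $\|\Phi w\|\le2t$. At least half of the rows $\xi$ of $\sqrt M\Phi$ then satisfy $|\langle\xi,w\rangle|\le3t$. For a fixed $w$ and one row, condition on the signs outside the support of $w'$. The Berry--Esseen theorem yields
\[
\Pr(|\langle\xi,w\rangle|\le3t)\le c\,\frac{t+s^{-1/2}}{\|w'\|}\le k^{-1/9}.
\]
The rows are independent, so the union bound over sets, net points and choices of rows is at most $k^{M/40}\,2^Mk^{-M/18}\le e^{-M}$.
\end{proof}

Theorems~\ref{th:lower}, \ref{th:trace} and~\ref{th:random} together give the main result.

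\begin{corollary}
For $2\le k<N$, the least number of rows of a matrix with $C_k(\Phi)\le2$ is $\Theta(k\log N/\log k)$, with absolute implied constants. Gaussian and Bernoulli matrices attain this order with probability at least $1-3e^{-c_0M}$.
\end{corollary}

By Theorem~\ref{th:lower}(a), the order is unchanged if the constant $2$ is relaxed to any value up to a fixed power of $k$.

\section{Performance Bounds of Uniform SCS with Gaussian Matrices\\ -- a sharp threshold}\label{sec:threshold}

When $N$ is polynomial in $k$, the constants can be computed for Gaussian matrices. Bah and Tanner~\cite{BT} bounded their smallest restricted eigenvalue from below by a union bound. A second moment argument below shows that the resulting exponent is attained. Concentration of the spectrum was used in~\cite{CGE} to control log-determinants over all column sets, and is applied here to a truncated inverse trace.

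\begin{theorem}\label{th:sharp}
Let $\Phi$ be Gaussian, and let $k\to\infty$ with $N=k^{\beta+o(1)}$ and $M/k\to\mu$, where $\beta,\mu>1$. The following limits hold in probability.
\begin{enumerate}
\item[(a)] If $\mu>2\beta-1$, then $C_k(\Phi)\to\dfrac{\mu}{\mu-1}$.
\item[(b)] If $\mu<2\beta-1$, then $\dfrac{\log C_k(\Phi)}{\log k}\to\dfrac{2\beta-1-\mu}{\mu-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
All estimates on $\Phi$ below hold with probability tending to one.

\emph{Upper bounds.} Fix $0<\delta<\mu-1$ and $\theta>2(1+\delta)(\beta-1)/(\mu-1-\delta)$. Let $t=\lceil\delta k\rceil$ and $m=k+t$. There are at most $(eN/m)^m=k^{(\beta-1+o(1))m}$ sets of size $m$. By~\eqref{eq:smin}, $\|G_T^{-1}\|\le k^\theta$ for all $|T|\le m$.

Fix $a>0$ with $2a<1-\sqrt{(1+\delta)/\mu}$. For $|T|=d\in\{k,m\}$, let $s_i$ be the singular values of $\Phi_T$, and put
\[
F_1=\Big(\sum_i\max\{0,2a-s_i\}^2\Big)^{1/2},\qquad F_2=\sum_i\max\{s_i,a\}^{-2}.
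\]
As functions of $\Phi_T$ in the Frobenius norm, these are Lipschitz with constants $1$ and $2a^{-3}\sqrt d$. For a fixed $T$, we have $s_{\min}\ge1-\sqrt{d/M}-o(1)$~\cite{DS}, and the Marchenko--Pastur law of ratio $y<1$ has inverse moment $1/(1-y)$. Hence the medians of $F_1$ and $F_2$ are $0$ and $dM/(M-d)+o(k)$.

By Gaussian concentration, a deviation from the median by $u$ times the Lipschitz constant has probability at most $2e^{-Mu^2/2}$. There are $e^{O(k\log k)}$ sets, so some $u=O(\sqrt{\log k})$ serves all of them. Uniformly in $T$, at most $F_1^2/a^2=O(\log k)$ singular values are then below $a$, and $F_2\le\tau(T)\le F_2+O(k^\theta\log k)$ with $F_2=dM/(M-d)+o(k)$. For all $K\subset T$ of sizes $k$ and $m$, it follows that
\begin{equation}\label{eq:diff}
\tau(T)-\tau(K)\le\frac{M^2t}{(M-m)(M-k)}+o(k)+O(k^\theta\log k).
\end{equation}
For a fixed pair, $M\sum_{j\in T\setminus K}\dist(\Phi e_j,\Phi V_K)^2$ is chi-square with $t(M-k)=\Theta(k^2)$ degrees of freedom. Another union bound gives, for all pairs,
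\begin{equation}\label{eq:dist}
\sum_{j\in T\setminus K}\dist(\Phi e_j,\Phi V_K)^2\le(1+o(1))\,t(M-k)/M .
\end{equation}
Run $t$ greedy steps from any $K$, and let $d_i$ be the distances appearing in Lemma~\ref{lem:inc}. Their squares sum to at most the left side of~\eqref{eq:dist} for $T=T_t$. By the Cauchy--Schwarz inequality,
\[
\tau(T_t)-\tau(K)=\sum_{i<t}\frac{\err(T_i)}{d_i^2}\ge\frac{t^2}{\sum_{i<t}d_i^2}\,\min_{i<t}\err(T_i).
\]
With~\eqref{eq:diff}, \eqref{eq:dist} and Theorem~\ref{th:dual}, this yields
\[
C_k(\Phi)\le\frac{\mu}{\mu-1-\delta}+o(1)+O(k^{\theta-1}\log k).
\]
Let $\delta\to0$ and $\theta\to2(\beta-1)/(\mu-1)$. This limit is below $1$ in case (a) and above $1$ in case (b), which proves both upper bounds.

\emph{Lower bound in (a).} Let $K=\{1,\dots,k\}$ and $D\in\mathcal D_K$. The $K^c\times K^c$ block of $I-D\Phi$ is the identity minus a matrix of rank at most $M$, so its squared Frobenius norm is at least $N-k-M$. The $K\times K^c$ block is $-D'\Phi_{K^c}$, where $D'$ is a left inverse of $\Phi_K$, so that $\|D'\|_F^2\ge\tau(K)$. Since $N/M\to\infty$, all eigenvalues of $\Phi_{K^c}\Phi_{K^c}^\top$ are $(1+o(1))N/M$~\cite{DS}. Therefore
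\begin{equation}\label{eq:avg}
\frac1{N-k}\sum_{j\notin K}\|e_j-D\Phi e_j\|^2\ge1+\frac{\tau(K)}M-o(1)\ge\frac\mu{\mu-1}-o(1),
\end{equation}
and Theorem~\ref{th:dual} applies.

\emph{Lower bound in (b).} Fix $\frac12<\gamma<\frac{\beta-1}{\mu-1}$ and put $u_0=k^{-\gamma}$. We claim that some $k$-sparse $z\ne0$ satisfies $\|\Phi z\|\le u_0\|z\|$. The first $2M$ columns of $\Phi$ form a matrix whose $M$ singular values are at least $1/3$. Given the claim, some $w$ supported on these columns has $\Phi w=\Phi z$ and $\|w\|_1\le3\sqrt{2M}\,u_0\|z\|$. Corollary~\ref{cor:null} then gives $C_k(\Phi)\ge k^{2\gamma-1-o(1)}$, which is enough.

To prove the claim, take $k$ disjoint groups of $q=\lfloor N/k\rfloor$ indices. Draw $z$ by choosing, independently in each group, a uniform index, a uniform sign and a uniform magnitude in $[1,2]$. Let $Z(\Phi)=\Pr_z(\|\Phi z\|\le u_0\|z\|)$ and $p(u)=\Pr(\chi_M^2\le u^2M)$, so that $EZ=p(u_0)$. A change of variables gives $p(u/\omega)\le\omega^{-M}p(u)$ for $0<\omega\le1$. As $p(1)\ge1/2$, also $1\le2u_0^{-M}p(u_0)$.

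Let $\tilde z$ be an independent copy of $z$, and let $\omega$ be the sine of their angle. Given $z,\tilde z$ and $\Phi z$, the vector $\Phi\tilde z/\|\tilde z\|$ is Gaussian with covariance $\omega^2I/M$. By Anderson's inequality, its norm is at most $u_0$ with probability at most $p(u_0/\omega)$. Consequently
\begin{equation}\label{eq:second}
EZ^2/(EZ)^2\le E\min\{\omega^{-M},2u_0^{-M}\}.
\end{equation}
Let $h$ be the number of indices common to the two supports, so that $\Pr(h>j)\le2^kq^{-j}$. Fix a small $\delta>0$ and split the right side of~\eqref{eq:second} into three parts.

If $h\le\delta k$, condition on the supports and magnitudes. The cosine $\kappa$ of the angle is a sum of $h$ independent signs with coefficients at most $4/k$. Thus $|\kappa|\le4\delta\le\frac12$, and $\kappa$ is subgaussian with variance parameter $16\delta/k$. Since $\omega^{-M}\le e^{M\kappa^2}$, this part is at most $(1-32\delta M/k)^{-1/2}$.

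If $\delta k<h\le(1-\delta)k$, the entries of $z$ outside the support of $\tilde z$ force $\omega^2\ge\delta/4$. This part is at most $e^{O(k)}q^{-\delta k}=o(1)$.

If $h>(1-\delta)k$, condition on $\tilde z$ and on the support and signs of $z$. Then $z$ is uniform in a $k$-dimensional unit cube. The event $\omega\le u\le1$ places $z$ within $2u\sqrt k$ of a fixed segment of length at most $4\sqrt k$, hence in one of at most $2/u$ balls of radius $4u\sqrt k$. Its conditional probability is at most $2\cdot17^ku^{k-1}$. Summing over dyadic $u\ge u_0$ bounds the conditional expectation by $e^{O(k)}u_0^{k-1-M}$. This part is therefore at most
\[
e^{O(k)}q^{-(1-\delta)k}u_0^{k-1-M}=k^{-k[(1-\delta)(\beta-1)-\gamma(\mu-1)-o(1)]}=o(1)
\]
when $\delta$ is small.

Letting $\delta\to0$ gives $\Pr(Z>0)\ge(EZ)^2/EZ^2\to1$, which proves the claim.
\end{proof}

By the limiting argument in Theorem~\ref{th:dual}, the bound~\eqref{eq:avg} is already forced by the sorted covariances with $k$ large eigenvalues and a flat tail. Above the threshold, allowing all $N!$ orderings thus costs asymptotically nothing. By Theorem~\ref{th:lower}(b), no design of $\Phi$ can move the threshold $2\beta-1$ below half of its value. The best constant for designed matrices is not determined here.

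\section{Uniform SCS with a Power Decay of the Eigenvalues}\label{sec:power}

The simulations in~\cite{YS} use the eigenvalues $m^{-\alpha}$, $1\le m\le N$. For a permutation $\pi$, let $S_\pi=\mathrm{diag}(\pi(j)^{-\alpha})$. The next Theorem shows that the optimal error over all orderings is the sum of the error for a known ordering and a squared Gelfand width, up to constants.

\begin{theorem}
For $\alpha>1$ and $N\ge2M$, with implied constants depending only on $\alpha$,
\[
\inf_{\Phi\in\R^{M\times N}}\ \max_\pi\ \MSE(\Phi,S_\pi)\asymp M^{1-\alpha}+\min\Big\{1,\frac{\log N}M\Big\}^{\alpha}.
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Since $D\Phi$ in~\eqref{eq:mse} has rank at most $M$, the error is at least $\sigma_M^2(S_\pi)\ge M(2M)^{-\alpha}$. Next let $p=2/(\alpha+1)<1$. By~\cite[Theorem 1.1]{FPRU}, the null space of every $M\times N$ matrix contains a vector $\eta$ with
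\[
\|\eta\|_p=1,\qquad\|\eta\|^2\ge c_\alpha\min\{1,\log(eN/M)/M\}^{2/p-1},
\]
and here $2/p-1=\alpha$. Let $\pi$ rank the entries of $\eta$ by decreasing magnitude. Then $|\eta_j|\le\pi(j)^{-1/p}$, so
\[
\eta^\top S_\pi^{-1}\eta=\sum_j\pi(j)^\alpha\eta_j^2\le\sum_j|\eta_j|^p=1 .
\]
The vector $S_\pi^{-1/2}\eta$ therefore has norm at most one, and it lies in the range of $P$. Thus $Q\succeq\eta\eta^\top$ and $\MSE(\Phi,S_\pi)\ge\|\eta\|^2$. Finally, $\log(eN/M)$ can be replaced by $\log N$ in the sum of the two bounds, because $(\log M/M)^\alpha=O(M^{1-\alpha})$.

\emph{Upper bound.} Let $\zeta=\sum_{i\ge1}i^{-\alpha}$. If $M$ is below an absolute constant or $\log N>c_0M$, the trivial bound $\MSE\le\zeta$ suffices. Otherwise let $s_r=\lfloor c_0M\min\{1,r/\log N\}\rfloor\ge1$. With probability at least $1-\sum_{r\ge1}e^{-c_0rM}>0$, a Gaussian or Bernoulli matrix satisfies the conclusion of Lemma~\ref{lem:out} with parameters $(s_r,r)$ for all $r$ at once. Fix such a matrix and any $\pi$.

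Given $r$, write $s=s_r$ and split the indices, in order of decreasing eigenvalue, into blocks $B_0,B_1,\dots$ of size $s$, the last possibly smaller. Then
\[
H:=\sum_{j\notin B_0}\lambda_j\Phi e_je_j^\top\Phi^\top\preceq\sum_{l\ge1}(ls)^{-\alpha}\Phi_{B_l}\Phi_{B_l}^\top,\qquad\|H\|_{(r)}\le\tfrac98r\zeta s^{-\alpha}.
\]
So the $r$-th largest eigenvalue of $H$ is at most $\frac98\zeta s^{-\alpha}$. For $z\in\Null(\Phi S_\pi^{1/2})$, write $S_\pi^{1/2}z=\eta'+\eta''$, with $\eta'$ supported in $B_0$ and $\eta''$ outside it. Imposing at most $2(r-1)$ linear constraints on $z$ ensures both inequalities in
\[
\tfrac78\|\eta'\|^2\le\|\Phi\eta'\|^2=\|\Phi\eta''\|^2\le\tfrac98\zeta s^{-\alpha}\|z\|^2 .
\]
Also $\|\eta''\|^2\le s^{-\alpha}\|z\|^2$. By the Courant--Fischer theorem, the $(2r-1)$-th largest eigenvalue of $PS_\pi P$, which has the same spectrum as $Q$, is at most $(1+\frac97\zeta)s_r^{-\alpha}$. As $Q\preceq S_\pi$, the $i$-th largest eigenvalue of $Q$ is also at most $i^{-\alpha}$. Hence
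\[
\Tr Q\le2(1+\tfrac97\zeta)\sum_{r\le M}s_r^{-\alpha}+\sum_{i>2M}i^{-\alpha}=O\big(M^{1-\alpha}+(\log N/M)^\alpha\big).\qedhere
\]
\end{proof}

As $k\to\infty$, one matrix with $O(k)$ rows therefore achieves the best $k$-term rate $k^{1-\alpha}$ for every ordering if and only if $\log N=O(k^{1/\alpha})$. For arbitrary spectra the corresponding condition is $\log N=O(\log k)$.

\section{Uniform SCS with GMM}\label{sec:gmm}

Now let $x$ be drawn from $\mathcal N(0,\Sigma_j)$ on $\R^n$, $n>2k$, with probability $p_j$, $1\le j\le J$. The decoder knows the covariances but not the index $j$. The mixture is said to be \emph{adapted} to a dictionary if every $\Sigma_j$ has an orthonormal eigenbasis consisting of atoms. The dictionary may be one basis or a union of several, and no incoherence is assumed.

Suppose that $\Phi$ has the trace RIP of order $k$, and let $K_j$ index the $2k$ leading eigenvectors of $\Sigma_j$. Theorem~\ref{th:trace} provides sets $T_{ij}=T_{ji}\supset K_i\cup K_j$ with $|T_{ij}|\le5k$ and $\err(T_{ij})\le7$. From $y=\Phi x$, compute $x_{ij}=D_{T_{ij}}y$ and return
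\begin{equation}\label{eq:dec}
\Delta(y)=x_{\hat\imath\hat\imath},\qquad\hat\imath=\arg\min_i\rho_i,\qquad\rho_i=\max_l\|x_{ii}-x_{il}\| .
\end{equation}
Like the decoder of~\cite{YS}, this one is piecewise linear. It selects the model by pairwise comparisons, in the manner of Goldenshluger and Lepski~\cite{GL}.

\begin{theorem}\label{th:gmm}
Let $\Phi$ have the trace RIP of order $k$ for a dictionary. For every zero-mean GMM with $J$ components adapted to it, the decoder~\eqref{eq:dec} satisfies
\[
E\|x-\Delta(\Phi x)\|^2\le270\Big(1+\frac{\log J}{\sqrt k}\Big)\sum_jp_j\,\sigma_k^2(\Sigma_j),
\]
where $\sigma_k^2(\Sigma_j)$ is the sum of all but the $k$ largest eigenvalues of $\Sigma_j$.
\end{theorem}

\begin{proof}
Condition on the index $j$. Write $\sigma^2=\sigma_k^2(\Sigma_j)$ and $W=\max_i\|x-x_{ji}\|$. Then
\[
\|x-x_{\hat\imath\hat\imath}\|\le\|x-x_{j\hat\imath}\|+\rho_{\hat\imath}\le W+\rho_j\le3W .
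\]
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_j$, and let $\Sigma'$ be $\Sigma_j$ with the first $2k$ of them set to zero. We have $\sum_{l\ge2}\lambda_{lk+1}\le\sigma^2/k$. Grouping the eigenvectors in blocks of $k$ and using the trace RIP gives
\[
\|\Sigma'\|\le\sigma^2/k,\qquad\|\Phi\Sigma'\Phi^\top\|\le k^{1/4}\sigma^2/k,\qquad\|D_{T_{ji}}\|\le k^{1/8}.
\]
The decoder $D_{T_{ji}}$ is exact on the $2k$ leading eigenvectors. Hence $x-x_{ji}=L_ig$, where $g$ is standard Gaussian and $L_i=(I-D_{T_{ji}}\Phi)(\Sigma')^{1/2}$. Since $\err(T_{ji})\le7$, we have $\|L_i\|_F^2\le7\sigma^2$, and the last display gives $\|L_i\|\le2k^{-1/4}\sigma$.

By Gaussian concentration, $W\le\sqrt7\sigma+2k^{-1/4}\sigma U$, where $U\ge0$ and $\Pr(U>u)\le Je^{-u^2/2}$. Thus $EU^2\le2\log J+2$ and $EW^2\le(30+16k^{-1/2}\log J)\sigma^2$. Multiplying by $9$ and averaging over $j$ completes the proof.
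\end{proof}

By Theorems~\ref{th:random} and~\ref{th:gmm}, one Gaussian matrix with $O(k\log N/\log k)$ rows is instance optimal simultaneously for all adapted zero-mean mixtures with $J\le e^{\sqrt k}$ components. For the canonical basis, Theorem~\ref{th:lower} shows that this order cannot be improved, even for $J=1$.

\end{document}
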